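\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\fr}{\mathrel{\uparrow}}

\title{A Decidability Dichotomy for Generalized STRIPS Planning\\ over Hereditary Classes of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized planning seeks one plan for infinitely many instances. Dong et al.\ abstract such problems by counting bags of indistinguishable objects, but their abstract model is undecidable and their solver is incomplete. In this paper, we determine when a complete method exists. We consider STRIPS with negation and equality, where initial and goal conditions are first-order with linear counting constraints. Fix a class $\K$ of finite relational structures that is closed under deleting objects, and consider the problems whose reachable states lie in $\K$, apart from extra unary and propositional predicates. We prove that generalized plan existence is decidable for these problems if and only if $\K$ is baggable: each member consists of a bounded core and boundedly many bags of interchangeable tuples of bounded length. For a baggable class, an algorithm returns either an unsolvable instance or a generalized plan without nested loops that executes linearly many actions. For every other class, the solvable problems are not recursively enumerable, already for one fixed domain. Finally, for the abstractions of Dong et al., we show that if there are no dead ends, one can compute a finite-memory policy whose only numeric tests are tests for zero.
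\end{abstract}

\section{Introduction}

Generalized planning (g-planning) is the task of finding a plan, usually with loops, that solves every instance in an infinite family \citep{levesque05}. One would like a method that is automatic and always gives an answer: a correct plan if there is one, and a counterexample otherwise. Such methods are known for one-dimensional problems \citep{hulevesque10,hudegiacomo11} and for qualitative numeric planning (QNP), where counters change by unspecified amounts \citep{qnp11}.

For relational domains, the usual approach is to solve an abstraction and refine its solution \citep{bonet18,cui21}. \citet{cui23} verify the soundness of a given abstraction. \citet{srivastava12} compute the instances solved by a given plan with simple loops. \citet{stein26} use language models to generate generalized plans together with machine-checked proofs. None of these methods is guaranteed to find a plan when one exists.

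\citet{dong25} automate the abstraction step for domains with baggable types. They keep one counter per bag and obtain a bounded QNP (BQNP) problem, whose counters change by one. Policy existence for BQNP is undecidable, so they use an incomplete solver. This leaves two questions. Is there a complete method for g-planning with bags? And how far beyond bags can a complete method reach?

In this paper, we answer both questions for STRIPS with negation and equality. We describe the shape of states by a class $\K$ of finite structures closed under deleting objects; the predicates may have any arity. A problem over $\K$ keeps its states in $\K$ and may use further unary and propositional predicates. We define when $\K$ is baggable by a symmetry condition. If it is, we give an algorithm that decides whether all instances are solvable, and if they are, returns a plan without nested loops that executes $O(n)$ actions on $n$ objects. The plan reads the initial sizes of the bags, which a BQNP policy cannot do. If $\K$ is not baggable, we show that every sound automatic method fails on some solvable problem over $\K$, whatever its plan language or proof system. Thus bags are both sufficient and necessary for a complete method in this setting. We also show that on the BQNP problems of Dong et al., zero tests and finite memory suffice when there are no dead ends.

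Our proofs draw on two other fields. We use the flatness theorem of \citet{leroux13} for vector addition systems, in the way \citet{esparza17} use it to certify population protocols. Translating systems with bounded connection structure into Petri nets is also an idea from concurrency theory \citep{meyer09}. Our bag decompositions are the finite form of the cellular structures of \citet{schmerl90}. The case division in our analysis of the other classes comes from \citet{laskowski20} and \citet{braunfeld22a}. \citet{braunfeld22b} obtain related obstructions by first-order definitions, whereas STRIPS actions require existential ones.

\section{Preliminaries}

\subsection{STRIPS}

A \emph{state} over a finite set $\tau$ of predicates is a finite $\tau$-structure. Predicates of arity $0$ are allowed. Types and constants are represented by unary predicates. Substructures are always induced.

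\begin{definition}
A \emph{domain} $D$ consists of $\tau$ and finitely many action schemas $a(\vec x)$. The precondition of $a(\vec x)$ is a conjunction of literals in $\vec x$, possibly with equality. Its add and delete lists are sets of atoms in $\vec x$.
\end{definition}

An existential precondition can be expressed by making its witnesses parameters and using one schema per disjunct.

\subsection{Generalized Planning}

A \emph{counting sentence} is a Boolean combination of first-order sentences and of Presburger formulas in terms $\#x.\varphi(x)$, where $\varphi$ is first-order with only $x$ free. For example, one can say that there are at least as many spanners as nuts. A class of finite structures is \emph{hereditary} if it is closed under isomorphism and substructures. Throughout, $\K$ is a hereditary class over a finite set $\sigma$ of predicates.

\begin{definition}
A \emph{g-planning problem over $\K$} is a tuple $\langle D,I,G\rangle$, where $D$ has predicates $\tau\supseteq\sigma$, those in $\tau\setminus\sigma$ have arity at most $1$, and $I,G$ are counting sentences. Its \emph{instances} are the states satisfying $I$ whose $\sigma$-reduct is in $\K$. We require that every state reachable from an instance has its $\sigma$-reduct in $\K$. The problem is \emph{solvable} if from every instance some state satisfying $G$ is reachable.
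\end{definition}

The requirement on reachable states is a promise about the input. It holds trivially if no action changes a predicate of $\sigma$. Since each instance is finite, a problem is solvable iff some program outputs a plan for every instance. So solvability is generalized plan existence with no restriction on the plan language.

\subsection{Vector Addition Systems}

A \emph{vector addition system with states} (VASS) has finitely many control states and finitely many transitions $(q,\vec u,\vec v,q')$ with $\vec u,\vec v\in\N^d$. Such a transition leads from a configuration $(q,\vec n)$ with $\vec n\ge\vec u$ to $(q',\vec n-\vec u+\vec v)$. Presburger arithmetic is decidable, and Presburger sets are effectively the finite unions of \emph{linear sets} $\vec b+\N\vec p_1+\dots+\N\vec p_j$. It is decidable whether some configuration of one Presburger set reaches some configuration of another \citep{mayr84}.

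\begin{theorem}[\citealp{leroux13}; see also \citealp{guttenberg24}]\label{leroux}
Let $X$ be a Presburger set of configurations of a VASS, each reachable from a configuration $c$. There are words $w_1,\dots,w_l$ of transitions such that every member of $X$ is reached from $c$ by a word in $w_1^*\cdots w_l^*$.
\end{theorem}

Leroux works without control states and guards; their standard encoding gives this form. We say that $w_1,\dots,w_l$ \emph{lead $X$ to $Y$} if every member of $X$ reaches $Y$ by a word in $w_1^*\cdots w_l^*$.

\begin{proposition}\label{flat}
Let $X,Y$ be Presburger sets of configurations. If every member of $X$ can reach $Y$, then some words lead $X$ to $Y$. It is decidable whether given words do so. If they do, suitable exponents are given by a computable Presburger function of $(q,\vec n)\in X$, and they are $O(1+\|\vec n\|)$.
\end{proposition}

\begin{proof}
Reverse the VASS. Prefix it with new states that generate exactly $Y$ from one configuration, using one state per linear set and one loop per period. Apply Theorem~\ref{leroux} to $X$, erase the new transitions from the words, and reverse them.

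For $e\ge2$, the word $w^e$ is executable iff $w$ is a cycle on control states and its first and last iterations are executable. Hence ``$w_1^{e_1}\cdots w_l^{e_l}$ leads from $c$ into $Y$'' is a Presburger formula in $c$ and $\vec e$. This gives decidability. The lexicographically least $\vec e$ is a Presburger function of $c$. No nonzero period of the graph of a function vanishes on the input coordinates, so the function grows at most linearly.
\end{proof}

\section{Baggable Classes}

In this section, we define bags by symmetry, and introduce a finite description of the states that differ only in the sizes of their bags.

\begin{definition}
A \emph{bag decomposition} of a structure partitions its objects into a \emph{core} and \emph{cells}. A cell is a nonempty tuple of distinct objects. The cells are grouped into \emph{bags}, each containing cells of one length. For any two cells in a bag, exchanging them coordinatewise and fixing all other objects must be an automorphism. The \emph{width} is the maximum of the core size, the cell lengths and the number of bags. A class is \emph{baggable} if, for some $k$, all its members have decompositions of width at most $k$.
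\end{definition}

Let $r\ge 2$ bound the arities of the predicates. An atom mentions at most $r$ cells.

\begin{definition}
A \emph{template} $T$ is a structure with a bag decomposition whose bags are numbered and have exactly $r$ cells each. The structure $T[\vec n]$ has the core of $T$ and $n_i$ cells in bag $i$. To evaluate an atom in $T[\vec n]$, we map the cells it mentions injectively to cells of the same bags of $T$.
\end{definition}

By symmetry, the choice of the map is irrelevant. If $\vec m\le\vec n$, then $T[\vec m]$ is a substructure of $T[\vec n]$. Every structure with a bag decomposition is $T[\vec n]$ for a template with the same core and bags; if $n_i<r$, we make atoms mentioning more than $n_i$ cells of bag $i$ false. Up to isomorphism, there are finitely many templates of each width. So a baggable class has only polynomially many nonisomorphic members with $n$ objects.

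\begin{example}[Gripper]\label{gripper}
Two objects are \emph{linked} if they occur together in a true atom. Let $\K_c$ contain the structures whose link graph, after removal of at most $c$ vertices, has components of size at most $c$. This class is hereditary and baggable: the removed objects form the core, and components that are isomorphic over the core form a bag. In Gripper with a fixed set of rooms, the core consists of the rooms. The cells are the balls on the floor, the free grippers, and the pairs of a gripper and the ball it carries.

More generally, a problem of \citet{dong25} is over some $\K_c$ whenever no connected group of baggable objects contains two objects of one type. Their counters presuppose this, and it holds in all their benchmarks. Baggable classes can also be dense, as the complete bipartite graphs show.
\end{example}

\begin{example}\label{nonbag}
If the number of rooms is unbounded, the placements of balls in rooms do not form a baggable class, since integer partitions are superpolynomially many. The same holds for two one-to-one predicates between the same two types, which form cycles of arbitrary even lengths. So mutex groups alone do not ensure our condition. Linear orders are not baggable either, as they have no nontrivial automorphisms.
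\end{example}

\begin{proposition}\label{presb}
For a template $T$ and a counting sentence $\Phi$, the set $\{\vec n\mid T[\vec n]\models\Phi\}$ is effectively Presburger.
\end{proposition}

\begin{proof}
Let $q$ exceed the quantifier ranks of the first-order formulas in $\Phi$. Divide the vectors $\vec n$ into finitely many boxes according to the values $\min(n_i,q)$. Between two structures from one box, Duplicator wins the $q$-round Ehrenfeucht--Fra\"iss\'e game by copying core objects and matching cells within bags. So on a box each first-order sentence is constant, and $\varphi(x)$ depends only on which core object $x$ is, or on its bag and coordinate. Each counting term is therefore a computable affine function on the box.
\end{proof}

\section{Our Solving Method}

In this section, we abstract a problem over a baggable class into a VASS and search for a plan there. Actions may split cells, join them, and move objects into or out of the core. We therefore let the template change, and use it as the control state.

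\subsection{Abstraction Method}

Let $T+\vec u$ be the template obtained by adding $u_i$ new cells of bag $i$ and placing them in the core. Thus $(T+\vec u)[\vec n]=T[\vec n+\vec u]$.

\begin{definition}
A template $T'$ \emph{absorbs} $T$ with \emph{offset} $\vec v$ if $T$ is isomorphic, as a template, to $T'+\vec v$ with zero or more final bags deleted.
\end{definition}

In that case $T[\vec n]\cong T'[\vec n+\vec v]$, where vectors are padded with zeros. Absorption is reflexive and transitive. It is decidable, since the offset is bounded by the core size of $T$.

\begin{definition}
A \emph{move} of $T$ is a pair $(\vec u,\alpha)$, where $\sum_iu_i$ is at most the largest number of parameters of a schema, and $\alpha$ is an applicable ground action with arguments in the core of $T+\vec u$. Its \emph{result} is obtained by applying $\alpha$ to $T+\vec u$. A finite set $\mathcal T$ of templates is \emph{closed} if the result of every move of every member is absorbed by a member.
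\end{definition}

The result is again a template, because $\alpha$ changes only atoms within the core. A closed set $\mathcal T$ defines a VASS with control states $\mathcal T$. For each move $(\vec u,\alpha)$ of $T\in\mathcal T$, choose $T'\in\mathcal T$ absorbing the result with some offset $\vec v$, and add the transition $(T,\vec u,\vec v,T')$. We consider only configurations $(T,\vec n)$ that are zero outside the bags of $T$. Transitions preserve this property.

\begin{proposition}\label{bisim}
The relation $s\cong T[\vec n]$ between states and configurations is a bisimulation.
\end{proposition}

\begin{proof}
The arguments of an action applicable in $T[\vec n]$ lie in the core and in $u_i\le n_i$ cells of each bag $i$. This gives a move, and the successor state is isomorphic to $T'[\vec n-\vec u+\vec v]$ for the corresponding transition. Conversely, an enabled transition is realized by picking any $u_i$ cells of each bag $i$ and applying $\alpha$.
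\end{proof}

We next describe the initial configurations. Let $\K$ have decompositions of width at most $k_0$. For each of the finitely many $\sigma$-templates $S_0$ of width at most $k_0$, the set $\{\vec n\mid S_0[\vec n]\in\K\}$ is downward closed. By Dickson's lemma it is described by finitely many minimal excluded vectors. The number $k_0$ and these vectors are all that our algorithm needs to know about $\K$.

Let $\tau\setminus\sigma$ contain $p$ unary predicates, and put $k=k_02^{k_0p}$. Expand each $S_0$ to $\tau$-templates $S$ as follows. Choose the values of the new atoms on the core in every possible way, and split each bag into one bag per assignment of the new unary predicates to a cell. These templates have width at most $k$. Every state with reduct in $\K$ has the form $S[\vec n]$, and the reduct of $S[\vec n]$ is $S_0[\vec m]$ for a vector $\vec m$ of sums of entries of $\vec n$.

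By Proposition~\ref{presb}, we can write $\{\vec n\mid S[\vec n]\text{ is an instance}\}$ as a finite union of linear sets. For each of them, with base $\vec b$, take $S+\vec b$ and delete the bags on which all periods vanish. We call the result $T$ an \emph{initial template}. Let $X$ consist of the configurations $(T,\vec n)$ where $T$ is initial and $\vec n$ is a sum of the corresponding periods. Then $X$ is Presburger and represents exactly the instances. Moreover, for initial $T$, every $T[\vec n]$ is a substructure of an instance.

\subsection{Finding a Plan}

Our algorithm has three steps.
\begin{enumerate}
\item Compute the initial templates and $X$.
\item Enumerate finite sets of templates containing the initial ones until a closed set $\mathcal T$ is found. Build its VASS and the Presburger set $Y=\{(T,\vec n)\mid T\in\mathcal T,\ T[\vec n]\models G\}$.
\item Run two searches in parallel. One enumerates $X$, and returns an instance if exhaustive search shows that it is unsolvable. The other enumerates lists of words, and returns a list that leads $X$ to $Y$.
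\end{enumerate}

A list $w_1,\dots,w_l$ with the exponent function of Proposition~\ref{flat} is a \emph{flat plan}. To execute it on an instance, we find a representation $T[\vec n]$ with $(T,\vec n)\in X$, and compute $\vec e$. We then repeat $w_i$ exactly $e_i$ times for $i=1,\dots,l$, refining transitions as in Proposition~\ref{bisim}.

\begin{example}\label{parity}
An agent must ship $n\ge1$ balls. It first signs one of two contracts. Under $A$, all balls are shipped in pairs. Under $B$, one ball must be shipped alone before the rest are shipped in pairs. A flat plan is
\[
(\mathit{signA})^{1-(n\bmod2)}\;(\mathit{signB};\mathit{one})^{n\bmod2}\;(\mathit{two})^{\lfloor n/2\rfloor}.
\]
No policy that only tests counters for zero solves this problem, since its first action is the same for $n=1$ and $n=2$.
\end{example}

\section{Soundness and Completeness}

In this section, we prove that the algorithm terminates with a correct answer. The main task is to show that a closed set exists.

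Let $\mathcal H$ be the class of substructures of states reachable from instances. It is hereditary, and its members have decompositions of width at most $k$. It is also closed under actions: an action applicable in a substructure is applicable in the whole state, with the same effects. Call a template $T$ \emph{admissible} if its cells have length at most $k$ and every $T[\vec n]$ is in $\mathcal H$. Initial templates are admissible, and so are the results of moves of admissible templates.

Two bags of $T$ are \emph{twins} if their cells have equal length and exchanging a cell of one with a cell of the other is an automorphism of every $T[\vec n]$ containing both cells.

\begin{proposition}\label{twins}
There is a number $b$, depending only on $k$, such that an admissible template has at most $b$ pairwise non-twin bags.
\end{proposition}

\begin{proof}
For large $N$, take a decomposition $\Delta$ of $T[N,\dots,N]$ of width at most $k$. The \emph{pattern} of a $T$-cell avoiding the core of $\Delta$ records the $\Delta$-bag and $\Delta$-coordinate of each entry, and which entries share a $\Delta$-cell. Let $b$ bound the number of patterns. For each $T$-bag, choose a pattern shared by more than $rk$ of its cells. We show that bags $i,j$ with the same chosen pattern are twins.

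Let $B$ be a set of at most $r$ objects. The $\Delta$-cells meeting $B$ contain at most $rk$ objects. So they are avoided by some cells $c$ of bag $i$ and $c'$ of bag $j$ with the chosen pattern. A permutation of $\Delta$-cells within their bags sends $c$ to $c'$ and fixes $B$. Hence $c$ and $c'$ satisfy the same atoms over $B$. By the symmetry of $T$, this holds for all cells of bags $i$ and $j$ that avoid $B$.

Thus an atom keeps its truth value if we replace a cell from these two bags by another one that the atom does not mention. An exchange is a composition of three such replacements through a spare cell. Only boundedly many cells are involved, so the conclusion transfers to every $T[\vec n]$.
\end{proof}

Call an admissible template \emph{tidy} if no bag after the $k$-th has an earlier twin. A tidy template has at most $k+b$ bags. Initial templates are tidy. Moves preserve tidiness, since they do not change atoms that mention a cell remaining in a bag. Call $T$ \emph{reducible} if it is absorbed by an admissible template with exactly one more bag, the offset being one cell of that bag.

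\begin{proposition}\label{reduce}
Every tidy template is absorbed by an irreducible tidy template.
\end{proposition}

\begin{proof}
Use induction on the core size. Let $T'$ witness that the tidy template $T$ is reducible. Its core is smaller. Bags that are not twins in $T$ are not twins in any template absorbing $T$. So if the new bag has no twin, $T'$ is tidy. If it is a twin of bag $i$, delete it. By the twin exchange, the resulting template absorbs $T$ with offset one cell of bag $i$, and it is tidy. In both cases, apply the induction hypothesis.
\end{proof}

\begin{proposition}\label{finite}
Up to isomorphism, there are finitely many irreducible tidy templates.
\end{proposition}

\begin{proof}
Otherwise, there are such templates $T_1,T_2,\dots$ with the same list of cell lengths and strictly growing cores. As a structure, $T_j$ is in $\mathcal H$, so it has a decomposition $\Delta_j$ of width at most $k$. Move into the core of $\Delta_j$ every $\Delta_j$-cell that meets a cell of $T_j$. This core still has bounded size. So $T_j\cong S_j[\vec m_j]$, where $S_j$ has bounded width and its core contains all cells of $T_j$.

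Passing to a subsequence, we may assume that $S_j=S$ is constant and that the cells of the $T_j$ occupy the same places in its core. By Dickson's lemma, we may also assume $\vec m_1\le\vec m_2\le\cdots$, with some coordinate $i$ positive and tending to infinity.

Let $T'$ be $S[\vec m_1]$ with $r-1$ additional cells in bag $i$ of $S$. Its bags are those of $T_1$, followed by a new bag consisting of $r$ cells from bag $i$ of $S$. All other objects form its core. Exchanges in the old bags are automorphisms, because $T'$ is a substructure of $T_j$ for large $j$. Exchanges in the new bag are automorphisms, because $S$ is a template. So $T'$ is a template, and it absorbs $T_1$ with offset one new cell.

Exchanges in bag $i$ of $S$ fix all cells of $T_j$, so they are automorphisms of every $T_j[\vec n]$. It follows that $T'[\vec n,n']$ is a substructure of $T_j[\vec n]$ for large $j$. Hence $T'$ is admissible and $T_1$ is reducible, a contradiction.
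\end{proof}

\begin{theorem}\label{positive}
Let $\K$ be hereditary and baggable. On every g-planning problem over $\K$, the algorithm terminates. It returns an unsolvable instance if there is one. Otherwise, it returns a flat plan that solves each instance with $n$ objects in $O(n)$ actions, with a constant depending on the problem.
\end{theorem}

\begin{proof}
By Propositions~\ref{reduce} and~\ref{finite}, the initial templates together with the irreducible tidy templates form a finite closed set. So Step~2 terminates. For whichever closed set is found, Proposition~\ref{bisim} shows that an instance is solvable iff its configuration can reach $Y$. Thus both kinds of answers are correct. If some instance is unsolvable, the first search terminates. Otherwise, the second terminates by Proposition~\ref{flat}, which also gives the bound on the length.
\end{proof}

The classes $\K_c$ of Example~\ref{gripper} are first-order definable, so Proposition~\ref{presb} computes the information needed about them. Hence a single algorithm decides all the problems of Dong et al.\ described there. Their restriction to proper domains is not needed.

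\section{Undecidability Beyond Bags}

In this section, we show that every non-baggable class defines one of two configurations by existential formulas, and that each configuration yields undecidability. A \emph{coloring} interprets finitely many new unary predicates, called \emph{colors}.

\begin{definition}
$\K$ \emph{defines paths} if there is an existential formula $\theta(x,y)$ over $\sigma$ and colors such that, for every $m$, some colored member has distinct objects $p_1,\dots,p_m$ with $\theta(p_i,p_j)$ iff $j=i+1$.
\end{definition}

\begin{definition}\label{part}
$\K$ \emph{defines partitions} if there are existential formulas $\In(x,y,z)$ and $\Out(x,y,z)$ over $\sigma$ and colors such that, for every $m$, some colored member has disjoint sets $A_1,\dots,A_m$ of size $m$ with the following properties, where $x$ ranges over $\bigcup_iA_i$.
\begin{enumerate}
\item For all $y,z$, no $x$ satisfies both formulas, and the set of $x$ satisfying $\In$ is a union of sets $A_i$.
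\item For each $i$ there are $y,z$ such that $\In$ holds on $A_i$ and $\Out$ holds on all other $A_j$.
\end{enumerate}
\end{definition}

\subsection{Paths and Partitions}

Assume that $\K$ is not baggable. Choose $s_n\in\K$ with no decomposition of width at most $n$, and let $U$ be a nonprincipal ultraproduct of the $s_n$. It is infinite and $\aleph_1$-saturated, and its finite substructures belong to $\K$. So it suffices to find paths or partitions in $U$, using finite colors and quantifying only over colored objects. Parameters can be named by colors.

For a finite set $B$, let $\tp(\vec a/B)$ be the \emph{quantifier-free} type of $\vec a$ over $B$. A type of a nonempty tuple of at most $r$ distinct objects is \emph{large} if it has infinitely many pairwise disjoint realizations. Restrictions of large types are large. By the pigeonhole principle, a large type has a large extension to every larger finite set.

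\begin{proposition}\label{many}
If the number of large types over finite sets is unbounded, then $\K$ defines partitions.
\end{proposition}

\begin{proof}
\emph{An array.} Take many large types of one length over a finite set. Choose a literal that belongs to at least one and at most half of them. Keep one type containing it, and repeat with the types not containing it. Up to the choice of parameters, there are finitely many literals. So one literal $\varphi(\vec x,\vec z)$ admits arbitrarily large arrays of pairwise disjoint tuples $\vec a_{ij}$, with tuples $\vec b_i$, such that
\[
\varphi(\vec a_{ij},\vec b_i)\quad\text{and}\quad\neg\varphi(\vec a_{i'j},\vec b_i)\ \text{ for } i'>i.
\]
Write $\vec c_{(i,j)}=\vec a_{ij}\vec b_i$, and call $i$ the \emph{row} of the index $(i,j)$. Apply the product Ramsey theorem within rows, Ramsey's theorem to the rows, and then saturation. We obtain such an array indexed by $\mathbb Q\times\mathbb Q$, in which the type of $\vec c_{u_1}\cdots\vec c_{u_t}$ depends only on the order of the rows and the order of the indices within each row, including equalities.

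\emph{Groups.} A \emph{group} is a nonempty set of coordinates of $\vec x$ (an $x$-group) or of $\vec z$ (a $z$-group). A group $g$ is \emph{definable} if one existential formula defines $\{\vec c_u|_g\mid u\in F\}$ for every finite index set $F$, under a coloring depending on $F$. Single coordinates are definable by a color. Partition the coordinates into as few definable groups as possible.

Given an index $u_g$ for each group, let $f(\vec u)$ be the truth value of $\varphi$ on the tuples $\vec c_{u_g}|_g$. The function $f$ is not constant. If we fix some groups by parameters and let the others range over finite index sets, then $f$ and its negation are both existentially definable on the corresponding tuples. The formulas do not depend on the index sets.

Any coordinate of an $x$-group determines its index. Each coordinate of a $z$-group is either constant or determines the row, and the latter kind is present if $f$ depends on the group. We use such a coordinate to \emph{represent} the group by one object, and quantify the other coordinates existentially. Call $\vec u$ \emph{spread} if its entries lie in distinct rows.

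\emph{Case 1: $f$ is not constant on spread tuples.} Then its value changes under a transposition of two groups $g,g'$ that are adjacent in the order of rows. Fix the other groups. For distinct rows in the gap between the fixed ones, $f$ tells whether $g$ precedes $g'$. Let each $A_i$ consist of representatives of $g$ from $m$ rows, with the sets $A_i$ in successive intervals. Take representatives of $g'$ from rows before, between and after these intervals. For two of the latter, $y$ and $z$, let $\In$ say that $x$ is after $y$ and before $z$. Let $\Out$ say that $x$ is before $y$ or after $z$. For other $y,z$, both are false. This defines partitions.

\emph{Case 2: $f$ has constant value $\epsilon$ on spread tuples.} Choose $\vec u$ with $f(\vec u)\ne\epsilon$ having as many distinct rows as possible, and subject to this, as many distinct entries as possible. Let $J$ be the set of all groups in some row that contains at least two. Fix the other groups, and let those in $J$ vary in the gap around this row. Any finite index set fits into such a gap after a suitable choice of parameters. By maximality, $f\ne\epsilon$ implies that the groups in $J$ share a row.

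If $J$ contains only $z$-groups, then $f\ne\epsilon$ iff they share a row. So their union is definable, contrary to the choice of the partition. Hence $J$ contains an $x$-group $g$.

Suppose that all groups in $J$ have index $u_g$. None is a $z$-group, since moving a $z$-group within its row would preserve $f$ and increase the number of distinct entries. By maximality, $f\ne\epsilon$ iff all indices in $J$ coincide. Again their union is definable, a contradiction.

So some $g'\in J$ has $u_{g'}\ne u_g$. In each of $m$ rows, take $m$ indices for $g$ and one for $g'$, lying on the same side of them as in $\vec u$. Let $\theta(x,y)$ say that $x,y$ represent $g,g'$ at such indices and that $f\ne\epsilon$ for some indices of the rest of $J$. By density of $\mathbb Q$, finite index sets supply witnesses for all pairs in a common row. Thus $\theta(x,y)$ holds iff the rows agree. Let $A_i$ be the representatives of $g$ in the $i$-th row. Then $\In=\theta(x,y)$ and $\Out=\exists y'(y'\ne y\wedge\theta(x,y'))$ define partitions.
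\end{proof}

The other case is closely related to the characterization of mutual algebraicity by \citet{laskowski20}. We give a direct proof of what we need.

\begin{proposition}\label{few}
If the number of large types over finite sets is bounded, then $\K$ defines paths.
\end{proposition}

\begin{proof}
Let the finite set $C_0$ maximize this number. Each large type $p$ over $C_0$ then has exactly one large extension to each larger finite set.

There is an $h$ such that, for all such $p$ and every atom $\psi(\vec x,\vec b)$, fewer than $h$ pairwise disjoint realizations of $p$ disagree on $\psi$ with the large extension. Otherwise, for some $p$ and $\psi$, saturation gives one $\vec b$ with infinitely many disjoint realizations on each side, and hence two large extensions. Let $C$ consist of $C_0$ and $2h$ disjoint realizations of each $p$. For every tuple $B$, the large extension of $p$ to $C\cup B$ can now be read from $\tp(B/C)$ by majority vote.

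\emph{Freeness.} In what follows, $A,B,E$ are disjoint tuples of distinct objects outside $C$, of total length at most $r$. Write $A\fr B$ if $A$ is empty or $\tp(A/C\cup B)$ is large. This does not depend on the order of the entries, and it passes to subtuples. Write $\equiv$ for equality of types over $C$. We claim:
\begin{itemize}
\item[(F1)] If $A\fr B$, $A\equiv A'$ and $B\equiv B'$, then $A'\fr B'$ iff $AB\equiv A'B'$.
\item[(F2)] $A\fr BE$ and $B\fr E$ hold iff $AB\fr E$ and $A\fr B$ hold.
\item[(F3)] If $A\fr B$ and $B\fr\emptyset$, then $B\fr A$.
\end{itemize}
(F1) follows from uniqueness and the majority vote.

For the forward direction of (F2), recursively choose disjoint tuples $B_n,A_n$ with $B_nE\equiv BE$, $A_n\equiv A$ and $A_n\fr B_nE$. By (F1), $A_nB_nE\equiv ABE$, so $AB\fr E$. For the converse, choose $A'\equiv A$ with $A'\fr BE$. Then $A'B\fr E$ by the forward direction. By (F1), $A'B\equiv AB$, and then $A'BE\equiv ABE$. So $A\fr BE$. The remaining assertions follow by passing to subtuples.

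For (F3), take $n$ tuples $A_i\equiv A$ and $n$ tuples $B_j\equiv B$, all disjoint. By the choice of $h$, only $O(n)$ of the $n^2$ pairs violate $A_i\fr B_j$ or $B_j\fr A_i$. Take a pair satisfying both, and apply (F1) twice.

\emph{A graph.} Call a set $S\subseteq U\setminus C$ of size at most $r$ \emph{tight} if no nonempty proper subset $A$ satisfies $A\fr S\setminus A$. By (F1), tightness is quantifier-free definable over $C$. Let $\Gamma$ be the graph on $U\setminus C$ that joins distinct objects lying in a common tight set. It is existentially definable.

Each object lies in finitely many tight sets. Otherwise, infinitely many of them form a sunflower with nonempty kernel $B$. Infinitely many petals have the same type over $C\cup B$, which contradicts tightness. By saturation, $\Gamma$ has bounded degree. If its components have unbounded size, it has arbitrarily long induced paths. Orienting them by colors modulo $3$ shows that $\K$ defines paths. We now assume that the components have bounded size, and derive a contradiction.

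Each non-large type over $C$ has a finite set meeting all its realizations. Let $C^*$ consist of $C$, these sets, and the components meeting them. It is finite, and $A\fr\emptyset$ whenever $A$ avoids $C^*$. We claim:
\begin{equation}\label{indep}
\text{if $A$ avoids $C^*$ and no edge joins $A$ to $B$, then } A\fr B.
\end{equation}
Use induction on $|A|+|B|$; we may assume that both are nonempty. As $A\cup B$ is not tight, we can write $A=A_1A_2$ and $B=B_1B_2$ with $A_1B_1\fr A_2B_2$ and both sides nonempty. By induction, $A_1\fr B_1$ and $A_2\fr B_2$. By (F2), $A_1\fr A_2B$ and $B_1\fr A_2B_2$. By (F2) again, $B_1A_2\fr B_2$ and $B_1\fr A_2$. Now (F3) gives $A_2\fr B_1$, and (F2) gives $A_2\fr B$. Together with $A_1\fr A_2B$, this yields $A\fr B$ by (F2).

Take two components outside $C^*$, enumerated so that they have the same type over $C$, and let $\pi$ exchange them. Given an atom, divide its objects outside $C$ into parts $A,A'$ in these components and a remainder $B$. By \eqref{indep} and (F1), $A'B\equiv\pi(A')B$, and then $AA'B\equiv\pi(A)\pi(A')B$. Hence $\pi$ is an automorphism.

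The bound on component sizes, the fact that $C^*\setminus C$ is a union of components, and this exchange property form one first-order statement about $C$ and $C^*$. By \L o\'s's theorem it holds in infinitely many $s_n$. There, take $C^*$ as the core and the other components as cells, grouped by their types over $C$. This decomposition has width independent of $n$, contradicting the choice of $s_n$.
\end{proof}

\subsection{Encoding Computations}

A path can serve as a Turing tape. A partition provides no tape, and STRIPS actions cannot test a set for emptiness. For partitions, we therefore let an \emph{instance} claim to be a halting computation, and let a \emph{plan} exhibit an error in it. A related undecidability result, for the verification of population protocols with unordered data, is due to \citet{bergerem24}.

\begin{theorem}\label{negative}
Let $\K$ be hereditary and not baggable, and let $G=\mathit{Done}\wedge\forall x\,\neg\mathit{Open}(x)$. There is a domain $D$, changing only predicates of arity at most $1$ outside $\sigma$, such that the set of first-order sentences $I$ for which $\langle D,I,G\rangle$ is a solvable problem over $\K$ is $\Pi^0_1$-hard.
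\end{theorem}

\begin{proof}
By Propositions~\ref{many} and~\ref{few}, $\K$ defines paths or partitions. In each case we fix a deterministic machine $M$ with a $\Sigma^0_1$-complete halting problem. From an input $w$, we compute $I_w$ such that the problem is solvable iff $M$ does not halt on $w$. Colors are static predicates.

\emph{Paths.} Let $M$ be a Turing machine with a one-way tape. We may assume that it never falls off the left end, and that it visits every square if it does not halt. The sentence $I_w$ says that $\theta$ is an injective partial function on a color \textit{Square}, and that a color \textit{Last} marks exactly the squares without successor. It places the head on one square without predecessor, describes the initial configuration on $w$, and makes \textit{Done} and \textit{Open} false. The actions simulate $M$, using unary predicates for the tape and head and moving along $\theta$. One more action adds \textit{Done} if the head is on a \textit{Last} square.

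In every instance, the chain starting at the head ends at a \textit{Last} square. So all instances are solvable if $M$ does not halt. If $M$ halts, a sufficiently long path gives an unsolvable instance.

\emph{Partitions.} Let $M$ be a two-counter machine, with configurations $(q,c_1,c_2)\in\N^3$. Use five additional colors $\mathit{tag},t,q,c_1,c_2$, and call their objects \emph{items}. A pair $(y,z)$ is a \emph{selector} if every item satisfies $\In$ or $\Out$ for it. A \emph{block} is a set of items that is the $\In$-set of a selector and contains exactly one tag. By its numbers of items of the other four colors, a block encodes a time and a configuration. The sentence $I_w$ says:
\begin{itemize}
\item the five colors are disjoint, and no item satisfies both $\In$ and $\Out$ for any pair;
\item the blocks partition the items;
\item every block with time $0$ holds the initial configuration on $w$, and some block holds the halting control state;
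\item \textit{Todo} and \textit{Open} hold exactly of the items, and all other changeable predicates are false.
\end{itemize}
All of this is first-order. Let $m$ be the number of tags, which is the number of blocks. Blocks $B,B'$, possibly equal, form an \emph{error} if one of the following holds:
\begin{itemize}
\item the time of $B$ is at least $m$;
\item $B\ne B'$ and their times are equal;
\item the time of $B'$ is one more than that of $B$, but its configuration is not the successor of that of $B$.
\end{itemize}
If there is no error, the times are exactly $0,\dots,m-1$, and the blocks form a halting computation on $w$. Conversely, suppose that $M$ halts on $w$. Encode its successive configurations, with their times and one tag each, in distinct sets $A_i$ of Definition~\ref{part}, and use no other items. The blocks are exactly the nonempty sets of items in the $A_i$. So we obtain an instance without errors.

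It remains to give actions such that an instance is solvable iff it has an error. Given two selectors, the \emph{mark} of an item records its color and its membership in each of the two $\In$-sets. There are $20$ marks. The statement that these sets are blocks forming an error is a Presburger condition on the numbers of items with each mark. Write it as a finite union of linear sets $L$. The actions are as follows.
\begin{itemize}
\item An action that can be used once stores two pairs $(y,z)$ in unary predicates.
\item An action takes an item with \textit{Todo}, checks $\In$ or $\Out$ for each stored pair, deletes \textit{Todo}, and adds the corresponding mark.
\item For each $L$, an action requires $\neg\mathit{Done}$, adds \textit{Done} and a flag for $L$, and cancels the base of $L$. For each period of $L$, an action requires this flag and cancels the period.
\end{itemize}
To \emph{cancel} a vector is to take the prescribed numbers of distinct marked objects and delete their marks and \textit{Open}. The goal forces every item to be marked and cancelled exactly once. So it is reachable iff there are two selectors whose vector of marks lies in some $L$.
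\end{proof}

Theorems~\ref{positive} and~\ref{negative} give our main result.

\begin{theorem}\label{main}
For a hereditary class $\K$ of finite structures over a finite set of predicates, the following are equivalent.
\begin{enumerate}
\item $\K$ is baggable.
\item Solvability of g-planning problems over $\K$ is decidable.
\item Some procedure, given a g-planning problem over $\K$, outputs a program solving all instances if the problem is solvable, and outputs no program otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{positive}, (1) implies (2) and (3). If (1) fails, each of (2) and (3) would make the $\Pi^0_1$-hard set of Theorem~\ref{negative} recursively enumerable.
\end{proof}

In particular, by Example~\ref{nonbag}, no complete method covers all domains with arbitrarily many balls in arbitrarily many rooms.

\section{Qualitative Policies}

In this section, we return to the BQNP problems of \citet{dong25}. A state is a pair $(\beta,\vec n)$ of a truth assignment and $d$ counters, and a policy sees only $\beta$ and which counters are zero. The instances are the states satisfying a condition on these observations. In their abstractions, all numeric preconditions have the form $N>0$, and every decrement of $N$ has this precondition. The goal consists of propositional literals and conditions $N=0$. We call such a BQNP problem \emph{monotone}; it is a VASS.

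Example~\ref{parity} shows that zero tests can be insufficient. That example has a \emph{dead end}, that is, a state reachable from an instance from which the goal is unreachable. Once finite memory is allowed, this is the only obstacle.

\begin{theorem}\label{qual}
There is an algorithm that, given a monotone BQNP problem, returns either a dead end or a finite-memory policy solving every instance. The number of actions executed is at most linear in the sum of the initial counters.
\end{theorem}

\begin{proof}
Let $\Phi(\vec n)$ be the sum of the counters that the goal requires to be zero. A \emph{rule} $(\beta,\vec y,w)$ is a state with a plan $w$ for it. It \emph{covers} $(\beta,\vec n)$ if $\vec y\le\vec n$, and $\Phi(\vec y)=0$ iff $\Phi(\vec n)=0$. While some reachable state is uncovered, find one, and either add a rule for it or report that it is a dead end. These steps are effective by the decidability of reachability. The loop terminates by Dickson's lemma.

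Suppose that all reachable states are covered. Let $\ell\ge1$ bound the lengths of the plans in the rules, and put $\kappa=2d\ell(d\ell+1)$. The policy keeps an estimate in $\{0,\dots,\kappa,\infty\}$ for each counter, initially $\infty$. When a counter is seen to be zero, its estimate becomes $0$. The counter is then tracked exactly until it exceeds $\kappa$, when the estimate returns to $\infty$. So each estimate is exact or infinite.

Until the goal holds, the policy makes \emph{attempts}. It picks a rule with the current $\beta$, with $\vec y$ at most the estimates, and with $\Phi(\vec y)=0$ iff $\Phi(\vec n)=0$. The last condition is observable, and a rule covering the true state is always a candidate. The policy executes $w$ until it finishes or a precondition $N>0$ fails.

A finished attempt lowers $\Phi$ by at least $1$ if $\Phi(\vec y)>0$, and reaches the goal otherwise. A failed attempt raises $\Phi$ by at most $d\ell$. If an attempt fails at $N$, then $N$ was below its entry in $\vec y$ at the start, so its estimate was $\infty$. Afterwards the estimate is $0$, and more than $\kappa/\ell$ attempts must pass before it is $\infty$ again. Among the first $a$ attempts, the number $F$ of failures is thus at most $d+ad\ell/\kappa$. If the goal has not been reached and the initial value of $\Phi$ was $\Phi_0$, then
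\[
a\le\Phi_0+(d\ell+1)F\le\Phi_0+d(d\ell+1)+a/2.
\]
Hence $a\le2\Phi_0+2d(d\ell+1)$.
\end{proof}

\section{Conclusions}

In this paper, we showed that generalized STRIPS planning over a hereditary class of states, with additional unary and propositional predicates, is decidable exactly when the class is baggable. For such a class, every solvable problem has a computable flat plan that executes linearly many actions. \citet{dong25} prove that their abstraction is sound and complete, but solving it remains incomplete. Our method is complete for the planning problem itself, and Theorem~\ref{main} shows that no other hereditary class admits such a method. The negative result concerns classes of domains, so a particular domain over a non-baggable class may still be easy. The positive result relies on the absence of universal preconditions, which would provide zero tests. We have not implemented our algorithms or bounded their running time. Replacing their enumerations by directed search is a natural next step.

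\end{document}
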